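# No Continuous-Time Limit for Parametric Index Policies with Gaussian Autoregressive Arms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian autoregressive arm with coefficient $\varphi$ close to one is an Ornstein–Uhlenbeck process sampled at short intervals. We ask whether a large restless bandit made of such arms, each observed only when played, settles down as the sampling is refined. For the myopic policy and the parametric index of Kuhn, Mandjes and Nazarathy, the answer is no. The activation probability and average reward that govern the many-arm equilibrium are asymptotically periodic in $\log\log(1/(1-\varphi))$. For every value of the index parameter and every fraction of played arms, the equilibrium distribution of belief states has a continuum of limit points. Under the myopic policy the equilibrium reward also fails to converge, for all fractions outside a discrete set. The same mechanism can give the myopic system three equilibria, not all with the same reward, which disproves the uniqueness conjectured by those authors.

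**Keywords:** Restless bandits, partial observability, mean-field equilibrium, diffusion limit, periodic oscillations

## 1. INTRODUCTION

In a discrete-time model of a slowly changing environment, the exact length of a time slot should hardly matter once it is short. Does the behavior of a decision policy converge as the slots shrink? We study this question for a *reward observing restless bandit*, in which $k$ out of $d$ arms are played in each slot and the state of an arm is seen only when its reward is collected. The states are Gaussian AR(1) processes, a model for slowly fading wireless channels [1, 8].

For this model Kuhn, Mandjes and Nazarathy [7] proposed to rank arms by their conditional mean plus a multiple of their conditional variance. They described the system with many arms by a measure-valued recursion, and related its equilibrium to a single arm that is played whenever its index exceeds a threshold. Their Conjecture 2 asserts that exactly one threshold produces a given activation probability, and their performance evaluation algorithm rests on this. For the myopic policy they found numerically that the equilibrium attracts arbitrary initial conditions.

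Global attraction is the standard hypothesis in the many-arm analysis of index policies, going back to Weber and Weiss [13]. For the Whittle policy with indexable finite-state unichain arms the fixed point is unique, although attracting cycles occur [5]. Policies that dispense with the hypothesis are constructed in [6]. The Gaussian observation problems solved in [4] have costs that depend on the variance alone. Slowly varying Brownian and autoregressive arms are treated in [11] and [3], which bound the regret of specially designed algorithms. To our knowledge, the existence of a continuous-time limit for the equilibrium of [7] has not been examined, and the uniqueness conjecture has remained open.

We show that the limit does not exist and that uniqueness fails. An arm that has just dropped below the threshold is retried at a sequence of distances from it, each roughly the square root of the previous one. The first distance is set by the slot length, and the sequence never forgets it. That an almost deterministic iteration can preserve a phase is known from other problems, such as the functional equations of [10] and the shooting process of [2]. We owe this general idea to that literature, but use none of its results.

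Section 2 describes the model. Section 3 treats the general parametric index and Section 4 the myopic policy. Section 5 lists what remains open. All proofs are in the appendix.

## 2. MODEL AND FRAMEWORK

The arms evolve independently according to
$$X_i(t)=\varphi X_i(t-1)+\varepsilon_i(t),$$
with i.i.d. $\mathcal N(0,\sigma^2)$ innovations and $\varphi\in(0,1)$. We choose the unit of reward so that the stationary variance is one, that is, $\sigma^2=1-\varphi^2$. Put
$$\delta:=\log(1/\varphi),\qquad L:=\log\frac1{1-\varphi}.$$
Each arm is then the process $dX=-X\,dt+\sqrt2\,dW$ sampled every $\delta$ time units, and refining the sampling means $\varphi\uparrow1$. Throughout, $Z,Z_0,Z_1,\dots$ are independent standard normal variables with distribution function $\Phi$, and $y^\pm:=\max(\pm y,0)$.

If an arm was last observed $\eta$ slots ago, in state $x$, its *belief state* is
$$(\mu,\nu)=(\varphi^\eta x,\ 1-\varphi^{2\eta}).\tag{1}$$
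For $\theta\ge0$, the policy $\pi_\theta$ of [7] plays the $k$ arms with the largest index $\mu+\theta\nu$. The case $\theta=0$ is the *myopic* policy.

In the *one-armed process with threshold* $\ell$, the arm is played whenever $\mu+\theta\nu\ge\ell$. If $\ell\ge\theta$, a negative observation ends all play, so we assume $a:=\theta-\ell>0$. Let $\rho_\varphi(\ell)$ be the stationary probability of playing and $G_\varphi(\ell)$ the average reward per slot. An *equilibrium* for the *budget* $\rho\in(0,1)$ is a solution of
$$\rho_\varphi(\ell)=\rho.\tag{2}$$
Its *equilibrium law* is the stationary law of the belief state. Equation (2) is Eqn. (19) of [7], and the equilibrium laws are the fixed points of the recursion (14)–(15) there.

**Lemma 2.1.** *For $\ell<\theta$ the one-armed process has a unique stationary law, and $\rho_\varphi(\ell)$ and $G_\varphi(\ell)$ are continuous in $(\varphi,\theta,\ell)$. For fixed $\theta$, uniformly in $\delta\le1/2$, we have $\rho_\varphi(\ell)\to1$ as $\ell\to-\infty$ and $\rho_\varphi(\ell)\to0$ as $\ell\uparrow\theta$.*

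Thus for $\varphi$ near one equilibria exist, and they stay in a compact subset of $(-\infty,\theta)$. Each of them describes a possible behavior of the bandit with many arms.

**Lemma 2.2.** *Let $\ell$ be an equilibrium, and draw the initial belief states of $d$ arms independently from its law. Run $\pi_\theta$ and let $d\to\infty$ with $k/d\to\rho$. In every fixed slot, the $k$-th largest index converges in probability to $\ell$, and the expected reward per arm converges to $G_\varphi(\ell)$.*

## 3. SLOWLY VARYING ARMS

### 3.1 The Gap Chain

We call $g=\ell-x$ the *gap* of an observation $x$. If $g\le0$, the arm is played again in the next slot. If $g>0$, define $u=u(g)\in(0,1)$ by
$$g=\theta(1-u)+a(1/u-1),\tag{3}$$
and set $S(g):=\sqrt{1-u^2}$. By (1), the arm rests until $\varphi^\eta\le u$. If we ignore rounding to whole slots, successive gaps obey
$$g_{n+1}=\theta S(g_n)^2+S(g_n)Z_n.\tag{4}$$
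This is the *gap chain*. We stop it at $J:=\min\{n:g_n\le0\}$, when a *run* of consecutive plays begins.

Let $m(v):=\int_0^\infty e^{-vt-t^2/2}dt$ be the Mills ratio and $T(y):=\int_0^y m(\ell+v)\,dv$. To a rest with gap $g$ we attach
$$D(g):=-\log u,\qquad A(g):=\mathbb E\,T\big((\theta S^2+SZ)^-\big),\qquad R(g):=(g-\ell)(1-u).\tag{5}$$
These account for passive time, active time and reward, respectively. Let $\mathcal F$ be the space of $C^1$ functions on $(0,\infty)$ with $|f(g)|+g|f'(g)|=O(\sqrt g+g)$. For $f\in\mathcal F$ put
$$h_f(g):=\mathbb E\Big[\sum_{n<J}f(g_n)\ \Big|\ g_0=g\Big].$$

Informally, $S(g)$ is of order $\sqrt g$ for small $g$. Each step therefore halves $\log(1/g)$, up to an error of order one, and is survived with probability about $1/2$. Later halvings damp the early errors, so the chain remembers $\log(1/g_0)$ up to a power of two. We call the class of $z>0$ modulo powers of two its *phase*.

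**Proposition 3.1.** *The functions $D,D^2,A,R$ belong to $\mathcal F$. For $f\in\mathcal F$ and $z>0$ the limit*
$$\Psi_f(z):=\lim_{n\to\infty}2^nz\,h_f\big(e^{-2^nz}\big)\tag{6}$$
*exists, is continuous in $(\ell,z)$, and satisfies $\Psi_f(2z)=\Psi_f(z)$. It is positive if $f\ge0$ and $f\not\equiv0$. If $z$ and $z'$ have different phases, the functionals $f\mapsto\Psi_f(z)$ and $f\mapsto\Psi_f(z')$ are not proportional on $C_c^1(0,\infty)$.*

### 3.2 Periodic Asymptotics

Define
$$r(\ell,z):=\frac{\Psi_A(z)}{\Psi_{A+D}(z)},\qquad w(\ell,z):=\frac{\Psi_R(z)}{\Psi_{A+D}(z)}.$$

**Theorem 3.2.** *Fix $\theta\ge0$. As $\varphi\uparrow1$, locally uniformly in $\ell<\theta$,*
$$\rho_\varphi(\ell)=r(\ell,L)+O\Big(\frac{\log L}{L}\Big),\qquad G_\varphi(\ell)=w(\ell,L)+O\Big(\frac{\log L}L\Big).\tag{7}$$
*If $D\chi\in\mathcal F$ and $\chi(g)=O(1+g)$, the most recent observation $x$ satisfies, in stationarity,*
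$$\mathbb E[\chi(\ell-x);\,x<\ell]=\frac{\Psi_{D\chi}(L)}{\Psi_{A+D}(L)}+O\Big(\frac{\log L}L\Big).\tag{8}$$

Replacing $1-\varphi$ by its square thus has no effect in the limit. The next result shows that every change of phase does have an effect, even when the threshold is readjusted to meet the budget.

**Theorem 3.3.** *Fix any $\theta\ge0$ and $\rho\in(0,1)$, and select an equilibrium for each $\varphi$ in any way. If the equilibrium laws converge weakly along two sequences $\varphi\uparrow1$ on which $L$ has different limiting phases, then the two limits differ. In particular, the equilibrium laws have a continuum of limit points as $\varphi\uparrow1$.*

## 4. THE MYOPIC POLICY

In this section $\theta=0$, so that $\ell=-a$. We write
$$\Lambda:=\log\frac1a,\qquad M:=\frac{\log2}{\rho},\qquad c_0:=\frac{\sqrt{2/\pi}}{\log 2}.$$

### 4.1 Thresholds Near Zero

For small $a$ the phase acts at leading order. Every phase has a representative in $[3\Lambda/2,3\Lambda]$.

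**Lemma 4.1.** *Let $a$ be small, $z\in[3\Lambda/2,3\Lambda]$ and $\xi:=z-2\Lambda$. There are numbers $0\le q\le p\le1$, depending on $(a,z)$, such that*
$$\frac{\log2}{r}=\frac{2}{1+p}\Big(\Lambda+\xi^--\frac{\xi^+}4\Big)+O(1),\qquad \frac wr=c_0\,\frac{1+q}{1+p}+O(a^{3/8}),\tag{9}$$
*and*
$$ce^{-\xi/2}\le p-q\le p\le Ce^{-\xi/2}\quad(\xi\ge0),\qquad ce^{\xi}\le p-q\le1-q\le Ce^{3\xi/4}\quad(\xi\le0).\tag{10}$$
*All constants are absolute.*

At a fixed threshold the activation probability therefore oscillates by a factor that approaches two.

**Corollary 4.2.** *As $a\downarrow0$,*
$$\limsup_{\varphi\uparrow1}\rho_\varphi(-a)\sim\frac{\log 2}{\Lambda},\qquad\liminf_{\varphi\uparrow1}\rho_\varphi(-a)\sim\frac{\log2}{2\Lambda}.$$

### 4.2 Multiple Equilibria

Formula (9) has an informal explanation. Almost all passive time is spent in rests of length comparable to $\Lambda$. If one of the successive gaps lands somewhat above $a$, a short rest is enough for the arm to forget its state. If it lands somewhat below $a$, the arm is retried too early, and the next gap costs a long rest. Raising the threshold can turn the second case into the first, and so *increase* the activation probability.

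**Theorem 4.3.** *For each $\alpha\in(1,2)$ there is $c(\alpha)>0$ with the following property. Let $\epsilon>0$, let $\rho$ be sufficiently small, and let $L=2^n\alpha M$ with $n$ a sufficiently large integer. Then (2) has three solutions $\ell_1<\ell_2<\ell_3<0$, for which $M^{-1}\log(1/|\ell_i|)$ is within $\epsilon$ of*
$$\frac{2+\alpha}6,\qquad\frac\alpha2,\qquad\frac{1+\alpha}3,$$
*respectively. The reward per play $G_\varphi(\ell_i)/\rho$ is within $\epsilon$ of $c_0$ for $i=1,3$, and is at most $c_0-c(\alpha)$ for $i=2$. Three solutions persist under small changes of $(\varphi,\theta,\rho)$.*

Conjecture 2 of [7] is therefore false, both for the myopic policy and for some $\theta>0$. For these parameters no equilibrium of the measure-valued recursion is globally attracting. The output of the performance evaluation algorithm of [7] depends on which threshold its first step finds.

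### 4.3 Average Reward

Theorem 3.3 leaves open whether the reward converges although the law does not. For the myopic policy we can exclude this at almost every budget.

**Theorem 4.4.** *There is a set $E\subset(0,1)$, possibly empty and with no accumulation point in $[0,1)$, such that the following holds for every budget $\rho\notin E$. However the equilibria $\ell_\varphi$ of the myopic policy are selected, $G_\varphi(\ell_\varphi)$ has no limit as $\varphi\uparrow1$.*

## 5. CONCLUDING REMARKS

The arms have a diffusion limit, but their equilibrium under a parametric index policy does not. It retains one piece of information about the slot length, the phase of $L$.

Our results concern the equilibria obtained by first letting $d\to\infty$. We have not determined which of them are stable, or the long-run behavior for fixed $d$. We also have not shown that the reward oscillates when $\theta>0$, or that $E$ is empty.

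The proofs give no explicit $\varphi$ at which several equilibria first appear, and they do not conflict with the experiments of [7] at moderate $\varphi$. The effect on the reward can be small: at the two outer equilibria of Theorem 4.3 it is exponentially small in $1/\rho$. It would be interesting to know whether the Whittle index policy shows similar oscillations.

## 6. REFERENCES

[1] K. Avrachenkov, L. Cottatellucci, and L. Maggi. Slow fading channel selection: A restless multi-armed bandit formulation. In *ISWCS*, pages 1083–1087, 2012.

[2] T. van de Brug, W. Kager, and R. Meester. The asymptotics of group Russian roulette. arXiv:1507.03805.

[3] Q. Chen, N. Golrezaei, and D. Bouneffouf. Non-stationary bandits with auto-regressive temporal dependency. arXiv:2210.16386.

[4] C. Dance and T. Silander. Optimal policies for observing time series and related restless bandit problems. arXiv:1703.10010.

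[5] N. Gast, B. Gaujal, and C. Yan. Exponential convergence rate for the asymptotic optimality of Whittle index policy. arXiv:2012.09064.

[6] Y. Hong, Q. Xie, Y. Chen, and W. Wang. Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption. arXiv:2405.17882.

[7] J. Kuhn, M. Mandjes, and Y. Nazarathy. Exploration vs exploitation with partially observable Gaussian autoregressive arms. In *VALUETOOLS*, 2014.

[8] J. Kuhn and Y. Nazarathy. Wireless channel selection with restless bandits. In *Markov Decision Processes in Practice*. Springer, 2017.

[9] S. Meyn and R. Tweedie. *Markov Chains and Stochastic Stability*, second edition. Cambridge University Press, 2009.

[10] A. Odlyzko. Periodic oscillations of coefficients of power series that satisfy functional equations. *Adv. Math.*, 44:180–205, 1982.

[11] A. Slivkins and E. Upfal. Adapting to a changing environment: the Brownian restless bandits. In *COLT*, 2008.

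[12] C. T. C. Wall. *Singular Points of Plane Curves*. Cambridge University Press, 2004.

[13] R. Weber and G. Weiss. On an index policy for restless bandits. *J. Appl. Prob.*, 27:637–648, 1990.

## APPENDIX

**Proof of Lemma 2.1.** After an observation $x$, the next play comes $\kappa(x)$ slots later, where $\kappa(x)$ is the least $h\ge1$ with $\varphi^hx+\theta(1-\varphi^{2h})\ge\ell$. Here $\kappa(x)=O(1+|x|)$, locally uniformly in the parameters.

The observations form a Markov chain with kernel $\mathcal N(\varphi^\kappa x,1-\varphi^{2\kappa})$. Its density is at most $1/\sigma$ and is bounded below on compact sets, and its second moment is at most $\varphi^2x^2+1$. By the Foster–Lyapunov criterion [9], the chain is positive Harris recurrent, with an invariant law $\pi$ satisfying $\pi(x^2)\le\sigma^{-2}$. The belief process therefore has a unique stationary law, with $\rho_\varphi=1/\pi(\kappa)$ and $G_\varphi=\pi(x)/\pi(\kappa)$.

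At given parameters, $\kappa$ is locally constant in $(x,\varphi,\theta,\ell)$ for all but countably many $x$. The laws $\pi$ at nearby parameters are tight and have uniformly bounded densities, so their weak limits are invariant. Uniqueness and uniform integrability give continuity.

In stationarity $X$ is standard normal, so $\mathbb E\mu=0$ and $\mathbb E\mu^2\le1$. A passive arm has $\mu<\ell$, whence $1-\rho_\varphi\le\ell^{-2}$ for $\ell<0$.

Now let $a<1$. Let $\lambda$ be the rate, per unit time, of observations $x\le-1$, and $\lambda'$ the rate of rests lasting at least one time unit. An observation $x\le-1$ starts a rest of length at least $\log(1/a)$, so $\lambda\le1/\log(1/a)$. After a rest of length at least one, the observation has mean at most $\theta$ and variance at least $1-e^{-2}$. Hence $\lambda'\le C\lambda$, with $C$ depending only on $\theta$.

Suppose the arm is played at time $0$ and $|X(0)|\le K$. With conditional probability at least $c_K>0$, the Ornstein–Uhlenbeck path stays below $-1$ during $[1,3]$. In that case one of the two counted events occurs in $[0,3]$. Thus
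$$c_K\big(\rho_\varphi-\mathbb P(|Z|>K)\big)\le4(\lambda+\lambda').$$
Let $a\downarrow0$ and then $K\to\infty$. □

**Proof of Lemma 2.2.** Run $\pi_\theta$ and the threshold policy on the same state processes. Under the latter the arms are independent and stationary. The distribution function of their index is continuous and strictly increasing, since the index has a density at every age and a positive density at age one.

Suppose that before slot $t$ the two policies have differed on $o(d)$ arms, in probability. Then the empirical distribution of the indices under $\pi_\theta$ converges to that distribution function. The $k$-th largest index therefore tends to $\ell$, and the actions in slot $t$ differ on $o(d)$ arms. Induction proves the first claim, and the Cauchy–Schwarz inequality gives the second. □

In the next three proofs $\theta$ is fixed, and constants are locally uniform in $\ell$. They depend on $f$ only through the constant in the definition of $\mathcal F$, except in the positivity claim.

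**Proof of Proposition 3.1.**

*(a) Elementary bounds.* By (3), $g$ is an increasing convex function of $S^2$ that vanishes at zero with positive slope. Hence
$$0\le\frac{d\log S}{d\log g}\le\frac12,\qquad \log S(g)=\min\big(0,\tfrac12\log g\big)+O(1).\tag{11}$$
Also $1-u\le D\le\log(1+g/a)$ and $dg/dD=\theta u+a/u$, so $gD'\le C\min(1,g)$. Furthermore $(\ell-g)u=\theta u^2-a$ is bounded. This shows that $D,D^2,R\in\mathcal F$. Since $T$ is Lipschitz on $[0,\infty)$, $A$ is a smooth Lipschitz function of $S$ that vanishes at zero. So $A\in\mathcal F$ by (11).

*(b) Change of measure.* Let $g_0=\gamma_0=e^{-z}$ with $z\ge1$, and put $z_n:=2^{-n}z$ and $\gamma_{n+1}:=S(\gamma_n)|Z_n|$. Comparing normal densities gives
$$\mathbb E[f(g_n);n<J]=2^{-n}\,\mathbb E[\Pi_nf(\gamma_n)],\qquad \Pi_n:=\prod_{j<n}e^{\theta\gamma_{j+1}-\theta^2S(\gamma_j)^2/2}.\tag{12}$$
Induction with (11) yields
$$-\Xi_n^-\le\log\gamma_n+z_n\le\Xi_n^+,\qquad\Xi_n^\pm:=\sum_{j<n}2^{-(n-1-j)}\big(C+(\log|Z_j|)^\pm\big).\tag{13}$$
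Uniformly in $n$, the variable $e^{\Xi_n^+}$ has bounded moments of every order, and $e^{\Xi_n^-}$ has a bounded moment of order $3/4$.

Let $N$ satisfy $z_N\in[1,2)$. We claim that $\|\Pi_n\|_2\le C$ for $n\le N$. Since $S(g)\le Cg^{1/4}$,
$$\gamma_{j+1}\le Ce^{-z_j/4}\,e^{\Xi_j^+/4}|Z_j|.$$
Up to a constant, $e^{\Xi_j^+/4}|Z_j|$ is at most a product of powers of the variables $\max(1,|Z_i|)$, with total exponent at most $3/2$. Moreover $\sum_{j\le N}e^{-z_j/4}\le C$. By the weighted arithmetic–geometric mean inequality, $\sum_{j<N}\gamma_{j+1}$ is at most a constant times a convex combination of the variables $\max(1,|Z_i|)^{3/2}$. Jensen's inequality bounds its exponential moments, which proves the claim.

Put $e_n:=\mathbb E[\sqrt{g_n}+g_n;\,n<J]$. Each step is survived with probability at most $\Phi(\theta)$, and $g_{n+1}\le\theta+|Z_n|$. With (12) and (13) this gives
$$e_n\le C2^{-n}e^{-z_n/2}\quad(n\le N),\qquad e_n+\mathbb P(n<J)\le Cz^{-1}\Phi(\theta)^{n-N}\quad(n\ge N).\tag{14}$$
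In particular $\sum_n2^{-n}e_n\le Cz^{-2}$. From an arbitrary starting point $g$ we have $\sum_ne_n\le C(1+g)$.

*(c) Existence of the limit.* The function $H(y):=h_f(e^y)$ satisfies
$$H(y)=f(e^y)+\int_0^\infty H(\log S+\log v)\,\Phi'(v-\theta S)\,dv,\qquad S=S(e^y).\tag{15}$$
Its partial sums $H_j$ obey the corresponding recursion and are $O(1+e^y)$. Differentiating that recursion and using (11), we get, with $g_0=e^y$,
$$|H_{j+1}'(y)|\le C(\sqrt{g_0}+g_0)+\tfrac12\,\mathbb E\big[|H_j'(\log g_1)|;\,1<J\big].$$
Iteration gives $|H_j'|\le C\sum_n2^{-n}e_n$. Consequently, for $z\ge2$,
$$H\text{ is Lipschitz on }(-\infty,-z/2]\text{ with constant }Cz^{-2}.\tag{16}$$

Take $y=-2z$ in (15), so that $\log S=-z+O(1)$. Then
$$H(-2z)=\tfrac12\,\mathbb E\,H(\log S+\log|Z|)+O(e^{-z})=\tfrac12H(-z)+O(z^{-2}).$$
Here we used (16), and the event $\log S+\log|Z|>-z/2$ contributes $O(e^{-z})$. Hence $2zH(-2z)-zH(-z)=O(1/z)$, which is summable under doubling. So the limit (6) exists, and
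$$z\,h_f(e^{-z})=\Psi_f(z)+O(1/z).\tag{17}$$
Continuity follows from locally uniform convergence, also when $f$ depends continuously on $\ell$ as in (5). Periodicity is immediate from (6).

*(d) Positivity.* By (13), for a large constant $C$ the event $\{\Xi_N^-\le C,\ \sum_{j\le N}S(\gamma_j)^2\le C\}$ has probability at least $1/2$. On it $\Pi_{N+1}\ge c$ and $c\le S(\gamma_N)\le1$. If $f\ge0$ and $f\not\equiv0$, the term $n=N+1$ of (12) is therefore at least $c_f/z$ with $c_f>0$.

*(e) Different phases.* Choose $\epsilon\in(0,1/4)$ with $|2^jz'/z-1|\ge3\epsilon$ for all $j\in\mathbb Z$. For $t=2^jz$ large, take $f_t\in C_c^1(0,\infty)$ with values in $[0,1]$. Let it equal one where $|\log g+t|\le\epsilon t$, and zero where $|\log g+t|\ge2\epsilon t$.

In (6) for $z$, consider the term whose value of $z_n$ is $t$. As in (d), with probability bounded below we have both $\Pi_n\ge c$ and $f_t(\gamma_n)=1$. Hence $\Psi_{f_t}(z)\ge ct$.

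In (6) for $z'$, the event $f_t(\gamma_n)>0$ requires
$$\max(\Xi_n^+,\Xi_n^-)\ge|z_n-t|-2\epsilon t\ge c_\epsilon z_n.$$
By the Cauchy–Schwarz inequality, a term with $z_n\ge1$ contributes at most $Cz_ne^{-cz_n}$, with $c>0$ depending on $\epsilon$. The later terms contribute $O(1)$ in total, by (14). So $\Psi_{f_t}(z')=O(1)$, and the ratio $\Psi_{f_t}(z)/\Psi_{f_t}(z')$ is unbounded. □

**Proof of Theorem 3.2.** Note that $\sigma^2\asymp\delta$ and $\log\sigma=-L/2+O(1)$. Cut the sequence of observations into cycles. A cycle consists of observations with positive gaps $\hat g_0,\dots,\hat g_{\hat J-1}$, followed by a run of $\tau$ observations with non-positive gaps. By Kac's formula, stationary averages are ratios of expectations over a stationary cycle.

*(a) Runs.* Condition on the length of a run and on its last observation $x\ge\ell$. The next gap is then $\mathcal N(\ell-\varphi x,\sigma^2)$ conditioned to be positive. As $\ell-\varphi x\le C\delta$, this gap is stochastically smaller than $\sigma(1+|Z|)$.

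Since $m'(v)=vm(v)-1$, the function $F(x):=T(x-\ell)$ satisfies $F''-xF'=-1$ on $\mathbb R$. It and its first two derivatives are $O((1+|x|)e^{x^2/2})$. For small $\delta$, Dynkin's formula therefore shows that $F(X)$ decreases in conditional mean by exactly $\delta$ per slot.

During the run $0\le F(X)\le C(1+|X|)$, and at the exit $\mathbb E|F(X)|=O(\sigma)$. For a run starting at $\ell+y$, optional stopping gives
$$\delta\,\mathbb E\tau=T(y)+O(\sigma).\tag{18}$$

*(b) Rests.* A gap $g>0$ is followed by a wait of $\kappa=\lceil D(g)/\delta\rceil$ slots, so $\varphi^\kappa\in(\varphi u,u]$. The next observation has standard deviation $\hat S\ge\max(\sigma,S)$, with $\hat S^2=S^2+O(\delta)$. In particular $\hat S-S=O(\sigma)$. Since $u(\ell-g)=\ell-\theta S^2$ is bounded, the next gap has mean $\theta S^2+O(\delta)$. It can thus be written as $\hat S\hat V$ with $\hat V\sim\mathcal N(\theta S+O(\sigma),1)$. In (4) the next gap is $SV$ with $V\sim\mathcal N(\theta S,1)$.

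Start both chains at the same $g\in[\sigma^{3/2},1]$. Suppose that $\hat g_n\ge\sigma^{3/2}$ and $|\log(\hat g_n/g_n)|\le C_1\sigma^{1/2}$. We can couple $\hat V$ and $V$ to be equal with probability $1-O(\sigma^{1/2})$. Then either both chains stop or, by (11),
$$|\log(\hat g_{n+1}/g_{n+1})|\le\tfrac12C_1\sigma^{1/2}+C\delta\sigma^{-3/2}\le C_1\sigma^{1/2},$$
provided $C_1$ is large. The event $0<\hat g_{n+1}<\sigma^{3/2}$ has probability $O(\sigma^{3/4})$.

Both lifetimes have uniformly geometric tails, and the gaps are bounded by $|\hat V|$ and $|V|$. So the coupling fails with total probability $O(\sigma^{1/2})$, and sums of $f\in\mathcal F$ along either chain have bounded second moments. Let $\hat h_f$ be the analogue of $h_f$ for the true gaps. The Cauchy–Schwarz inequality gives
$$\hat h_f(g)=h_f(g)+O(\sigma^{1/4}),\qquad \sigma^{3/2}\le g\le1.\tag{19}$$
For all $g>0$ we have $\hat h_f(g)=O(1+g)$.

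*(c) The first gap.* The height at which a run starts has bounded mean, so $\mathbb E\tau=O(1/\delta)$ by (18). By stationarity, $\hat g_0$ is distributed as the gap that ends this run.

Write $\ell-\varphi x=-b\sigma$ in (a), so that $b\ge-1$. If $b>L$, the innovation that ends the run exceeds $L\sigma$ in absolute value. This has probability at most $\mathbb E\tau\cdot\mathbb P(|Z|>L)=O(e^{L-L^2/2})$. If $b\le L$, the conditional density of the gap is $O(L/\sigma)$.

Together with the stochastic bound in (a), this shows that $\sigma L^{-4}\le\hat g_0\le\sigma L$ outside an event of probability $O(L^{-3})$. Now (19), (16) and (17) give
$$\mathbb E\,\hat h_f(\hat g_0)=h_f(e^{-L/2})+O\Big(\frac{\log L}{L^2}\Big)=\frac2L\Big(\Psi_f(L)+O\Big(\frac{\log L}L\Big)\Big).\tag{20}$$

*(d) Cycle sums.* A rest lasts $\delta\kappa=D(g)+O(\delta)$. By (18) and (b), the run lasts on average $\mathbb E\hat h_A(\hat g_0)+O(\sigma)$. The remaining $\hat J$ plays take time $O(\delta)$ on average.

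Since $\mathbb E\mu=0$, we have $G_\varphi=-\mathbb E[\mu;\text{ passive}]$. The contribution of one rest to the corresponding cycle sum is
$$-\delta\sum_{h=1}^{\kappa-1}\varphi^h(\ell-g)=R(g)+O(\delta(1+g)).$$
Its contribution to the cycle sum for (8) is $\delta\kappa\chi(g)=D(g)\chi(g)+O(\delta(1+g))$. Applying (20) and taking ratios proves (7) and (8). □

**Proof of Theorem 3.3.** Suppose the equilibrium laws converge to $Q$ along a sequence on which the phase of $L$ converges to that of $z$. By Lemma 2.1 we may assume that the thresholds converge to some $\ell<\theta$. Then $r(\ell,z)=\rho$.

Taking $\chi=D$ in (8) shows that the ages $\delta\eta$ are tight. So $Q$ has no mass at $\nu=1$, and the most recent observation $x=\mu/\sqrt{1-\nu}$ converges in law. For $\chi\in C_c^1(0,\infty)$, (8) gives
$$\mathbb E_Q\,\chi(\ell-x)=\Psi_{D\chi}(z)/\Psi_{A+D}(z).\tag{21}$$
Hence $Q(x<\ell)\le1-\rho$, and every interval below $\ell$ has positive mass. Taking $\chi=1$ in (8) gives $Q(x\le\ell)\ge1-\rho$.

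Thus $\ell=\inf\{y:Q(x\le y)\ge1-\rho\}$ is determined by $Q$. By (21) and the last part of Proposition 3.1, so is the phase of $z$.

Finally, the laws are tight because $\mathbb E\mu^2\le1$, and every phase occurs along a sequence $L=2^nz$. So each phase contributes its own limit point. □

**Proof of Lemma 4.1.** For $\theta=0$ we have $\Pi_n=1$ and
$$S(g)^2=1-(1+g/a)^{-2},\qquad D(g)=\log(1+g/a),\qquad R(g)=g.$$
Also $h_A=h_T-T$, so $\Psi_A=\Psi_T$. The ratio $S(g)^2/\min(1,g/a)$ lies in $[1/2,2]$.

Index the chain $\gamma_n$ by $n\ge-N$, and start it at $\gamma_{-N}=e^{\Lambda-2^Nz}$. By (16), the factor $e^\Lambda$ does not affect the limit (6), so
$$\Psi_f(z)/z=\lim_{N\to\infty}\sum_{n\ge-N}2^{-n}\,\mathbb Ef(\gamma_n).$$
The sequence $y_n:=\min(0,\Lambda-2^{-n}z)$ is an orbit of the map $y\mapsto\min(0,(y+\Lambda)/2)$. As in (13), we obtain $-\Xi_n^-\le\log\gamma_n-y_n\le\Xi_n^+$, now with absolute constants. Here $y_0=-\Lambda-\xi$, $y_1=-\xi^+/2\ge-\Lambda/2$, and $y_n=0$ for $n\ge2$.

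Put $p:=\mathbb E\log_2(1+S(\gamma_0))$ and $q:=\mathbb E S(\gamma_0)$. All estimates below are uniform in $N$, and we let $N\to\infty$ along a subsequence on which $p$ and $q$ converge.

For $n\ge0$ we have $\mathbb ED(\gamma_n)=(\Lambda+y_n)^++O(1)$. The terms with $n<0$ contribute $O(1)$, because $D(g)\le g/a$. Hence
$$\Psi_D/z=\Lambda+\xi^--\xi^+/4+O(1).$$

Next, $T(y)=T_0(y)+O(ay)$ with $T_0(y):=\int_0^ym(v)\,dv$. We claim that $\mathbb ET_0(s|Z|)=\log(1+s)$ for $s\ge0$. The derivative of the left side is $\sqrt{2/\pi}\,I$, where
$$I=\int_0^\infty\!\!\int_0^\infty y\,e^{-y^2/2-syt-t^2/2}\,dy\,dt.$$
By symmetry in $(y,t)$, replacing the factor $y$ by $y+st$ multiplies $I$ by $1+s$. Integrating in $y$ then gives $(1+s)I=\sqrt{\pi/2}$, which proves the claim.

In $\Psi_T/z$ and $\Psi_R/z$, the terms with $n\le0$ contribute $O(e^{\Lambda-z})=O(a^{1/2})$. Since $1-S(g)\le(a/g)^{3/4}$, we have $\mathbb E[1-S(\gamma_n)]=O(a^{3/8})$ for $n\ge1$. The term $n=1$ has weight $1/2$, and so do the terms $n\ge2$ together. Therefore
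$$2\Psi_T/z=(1+p)\log2+O(a^{3/8}),\qquad2\Psi_R/z=(1+q)\sqrt{2/\pi}+O(a^{3/8}).$$
This proves (9).

For (10), note that $\log_2(1+s)-s\asymp s(1-s)$ on $[0,1]$. Put $v:=\gamma_0/a$, so that $-\Xi_0^-\le\log v+\xi\le\Xi_0^+$. The upper bounds follow from $S(\gamma_0)\le\sqrt{2v}$ and $1-S(\gamma_0)\le v^{-3/4}$.

If $\xi\ge0$, then $v\asymp e^{-\xi}$ with probability at least $1/2$, which gives the first lower bound. If $\xi\le0$, then $S(\gamma_{-1})/a\asymp e^{-\xi}$ with probability at least $1/2$. As $v$ is this quantity times an independent $|Z|$, we get $\mathbb P(1\le v\le2)\ge ce^\xi$. This gives the second lower bound. □

**Proof of Corollary 4.2.** By (10), $p\to0$ as $\xi\to\infty$ and $p\to1$ as $\xi\to-\infty$. So (9) gives, as $a\downarrow0$,
$$\frac{\log2}r\sim\begin{cases}3\Lambda-z/2,&\xi\to\infty,\\ z/(1+p),&\xi=O(1),\\3\Lambda-z,&\xi\to-\infty.\end{cases}\tag{22}$$
Each expression lies between $(1-o(1))\Lambda$ and $(2+o(1))\Lambda$. These extremes are attained at $\xi=-\sqrt\Lambda$ and $\xi=\sqrt\Lambda$, respectively. Now apply (7). □

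**Proof of Theorem 4.3.** We first classify all solutions $a$ of $r(-a,\alpha M)=\rho$ as $\rho\downarrow0$. The function $r$ is continuous and positive, and by Lemma 2.1 and (7) it tends to one as $a\to\infty$, uniformly in $z$. So the solutions tend to zero.

Let $z\in(3\Lambda/2,3\Lambda]$ have the phase of $\alpha M$. Along subsequences, one of the three cases of (22) applies. In each case $M$ lies between $(1/2-o(1))z$ and $(1+o(1))z$. Since $1<\alpha<2$, this forces $z=\alpha M$. Every solution is therefore of one of the following types.

- **Type 1:** $\Lambda\sim(2+\alpha)M/6$ and $\xi\sim2(\alpha-1)M/3$.
- **Type 2:** $\Lambda\sim\alpha M/2$ and $p\to\alpha-1$. By (10), $|\xi|$ is eventually bounded by a constant depending only on $\alpha$.
- **Type 3:** $\Lambda\sim(1+\alpha)M/3$ and $\xi\sim-(2-\alpha)M/3$.

By (9), the relative deficit in the reward per play is
$$\Delta:=1-\frac w{c_0r}=\frac{p-q}{1+p}+O(a^{3/8}).\tag{23}$$
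By (10), it tends to zero for Types 1 and 3. For Type 2 it is eventually at least some $c_1(\alpha)>0$.

To see that all three types occur, fix $z=\alpha M$ and evaluate (22) at
$$\Lambda=z/3,\qquad z/2-\sqrt z,\qquad z/2+\sqrt z,\qquad2z/3.$$
The values of $(\log2)/r$ are asymptotic to $z/2,\ z,\ z/2,\ z$. As $z/2<M<z$, the sign of $r-\rho$ alternates at these four points once $\rho$ is small. The zeros in the three intervals between them are of Types 1, 2 and 3, respectively.

Fix such a $\rho$. By (7), the sign of $\rho_\varphi-\rho$ alternates in the same way when $L=2^nz$ and $n$ is large. Lemma 2.1 yields a solution of (2) in each interval, and shows that the sign changes survive small changes of the parameters. As $n\to\infty$, these solutions accumulate only at zeros of $r-\rho$. The claims on thresholds and rewards follow from (7), with $c(\alpha)=c_0c_1(\alpha)/2$. □

**Proof of Theorem 4.4.** Consider the curves
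$$\Gamma_z(a):=\big(r(-a,z),\,w(-a,z)\big),\qquad a>0.$$
Suppose $G_\varphi(\ell_\varphi)\to G$. Taking $L=2^nz$ and a convergent subsequence of thresholds shows that $(\rho,G)$ lies on $\Gamma_z$ for every $z$. It thus suffices to find two of these curves that have no common point with first coordinate $\rho$.

*(a) Small budgets.* We use (10), (23) and the classification above. Fix $0<\epsilon<\min(1/4,\,c_1(3/2)/2)$. Up to factors $e^{o(M)}$ in the exponential bounds, the deficits are as follows.

| | Type 1 | Type 2 | Type 3 |
|---|---|---|---|
| $\alpha=3/2$ | $\Delta=e^{-M/6}$ | $\Delta\ge c_1(3/2)$ | $e^{-M/6}\le\Delta\le e^{-M/8}$ |
| $\alpha=1+\epsilon$ | $\Delta=e^{-\epsilon M/3}$ | $c_1(1+\epsilon)\le\Delta\le\epsilon+o(1)$ | $\lvert\Delta\rvert\le e^{-3M/16}$ |

The error term in (23) does not affect these bounds. It is at most $e^{-7M/32+o(M)}$ in the first row and $e^{-3M/16+o(M)}$ in the second.

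Since $\epsilon/3<1/8$ and $3/16>1/6$, the two rows have no value in common when $M$ is large. This proves the theorem for all sufficiently small $\rho$.

*(b) Each curve is real-analytic.* Let $a$ be complex with $|\arg a|<\pi/8$. Write $S(g)^2=v(2+v)/(1+v)^2$ with $v=g/a$, and take the principal root. For $0\le\arg v\le\pi/4$ we have $0\le\arg(2+v)\le\arg(1+v)\le\arg v$, and symmetrically for negative arguments. Hence, for $|\arg v|\le\pi/4$,
$$|\arg S|\le\tfrac12|\arg v|,\qquad|S|^2\le2\min(1,|v|).$$
Starting from $\gamma_0>0$, each $\gamma_n$ is therefore holomorphic in $a$, with $|\arg\gamma_n|\le\pi/8$. The upper bound in (13) holds for $|\gamma_n|$, locally uniformly in $a$.

The functions $D$, $T$ and $R$ are holomorphic and $O(|g|)$ on this sector, because $m$ is entire and bounded on every right half-plane. So for these functions the expressions in (6) are holomorphic and locally uniformly bounded in $a$. They converge for real $a$, and by Vitali's theorem their limits are holomorphic.

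*(c) Continuation.* By (a) we can fix $z_1,z_2$ such that $\Gamma_{z_1}$ and $\Gamma_{z_2}$ have different images. We show that the first coordinates of their common points do not accumulate in $(0,1)$. Together with (a), this completes the proof.

We use the standard local description of analytic plane curves by Puiseux parametrizations (see [12, Ch. 2]). Near any parameter value, a non-constant real-analytic plane curve has the form $\beta\circ\psi$. Here $\psi$ is a real-analytic function and $\beta$ is a real-analytic arc whose complexification is injective. The germ $\beta$ is unique up to an analytic change of parameter, and is called a *branch*. Two distinct branches at a point meet locally only in that point.

Consequently, the set of all branches at points of the strip $(0,1)\times\mathbb R$ is a Hausdorff one-dimensional manifold, with the arcs $\beta$ providing charts. Each $\Gamma_z$ lifts to a continuous path in this manifold. By Lemma 2.1 and (7), its first coordinate tends to $0$ as $a\to0$ and to $1$ as $a\to\infty$.

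Suppose the first coordinates of common points accumulate in $(0,1)$. The corresponding parameters then stay in a compact set, so the two curves share a branch. Their lifts thus lie in one connected component of the manifold.

Each lift leaves every compact set as $a\to0$ and as $a\to\infty$, so this component is a line rather than a circle. The two ends of a lift run to different ends of the line, because the first coordinate has different limits along them. Each lift therefore covers the whole component. Then $\Gamma_{z_1}$ and $\Gamma_{z_2}$ have the same image, a contradiction. □
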